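# Second-Order Accuracy of the Global Coordinates in Local Tangent Space Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local tangent space alignment (LTSA) computes global coordinates for points on a manifold from the bottom eigenvectors of an alignment matrix. Zhang and Zha showed that the alignment residual is of second order in the neighborhood radius $h$. This does not control the coordinates, because the spectral gap of the matrix closes equally fast. In this paper we prove that the coordinates themselves are second-order accurate. We consider $N$ uniform random points on an isometrically embedded Lipschitz domain, convex or not, with arbitrary noise of size $\sigma\le ch^2$. The unmodified algorithm recovers the parameters, up to an affine map, with root mean square error $O(h^2+\sigma/h)$. It needs only $C\log N$ neighbors in dimension $d\ge3$, and $C\log^2N$ neighbors when $d=2$. We also prove a matching lower bound of order $h^2$ and show that the residual is exactly of third order.

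## 1. Introduction

Spectral methods for manifold learning turn local descriptions of a data set into an eigenvalue problem. Their output is useful to the extent that the eigenvectors agree with the parameters that generated the data. For LTSA, the basic error estimate is Theorem 6.1 of Zhang and Zha [17]. With $k$ neighbors, neighborhood radius $h$ and noise level $\sigma$, its bound on the local alignment errors $E_i$ amounts to
$$\sum_i\|E_i\|_F^2\le Ck(h^2+\sigma)^2 .$$
The left side is the sum of the wanted eigenvalues of the alignment matrix. The first unwanted eigenvalue is also of order $kh^4$, so this estimate does not imply that the computed coordinates converge.

Later work has followed two lines. The first studies the alignment matrix. Its null space and spectral gap were analyzed in [9, 15, 16], and its relation to Hessian eigenmaps [5] in [14]. Closest to this paper are Huo and Smith [8] and Smith, Huo and Zha [12]. They bound the coordinate error by worst-case perturbation of invariant subspaces, and derive a rate in a special case. Comparing the residual with the gap yields only $O(h)$, even when the correct orders of both are used (Proposition 4.2 below).

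The second line estimates geodesic distances on manifolds isometric to *convex* domains. The error bound for Isomap is of first order in the covering radius of the sample [2]. Arias-Castro and Chau [1] reached second order, that is, $(\log N/N)^{2/d}$ for random samples, by first reconstructing the surface.

We show that LTSA, with no modification and no convexity assumption, has coordinate error
$$O(h^2+\sigma/h)\quad(d\ge3),\qquad O(h^2+\sigma/h+N^{-1}\log^2N)\quad(d=2)$$
for all $C\log N\le k\le cN$ and $\sigma\le ch^2$ (Theorem 7.1). The term $h^2$ cannot be improved anywhere in this range (Theorem 7.2). Without noise, the resulting rate is $(\log N/N)^{2/d}$ for $d\ge3$ and $N^{-1}\log^2N$ for $d=2$. To our knowledge, no second-order bound for the LTSA coordinates was known. Unlike [1], we use three derivatives and the randomness of the sample.

The extra order comes from a cancellation. The leading error of the tangent coordinates is odd under reflection of the sample, while the response of the algorithm to a smooth function is even. Their interaction therefore averages out. When $k$ is small, individual neighborhoods are too asymmetric to show this, and we use stochastic homogenization.

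Several tools are adapted from elsewhere. Estimating correctors by their sensitivity to local changes is the method of Gloria, Neukamm and Otto [6, 7]. Armstrong and Venkatraman [3] applied homogenization to graph Laplacians on point clouds, and suggested that a cancellation explains the second-order convergence observed for them. Flux potentials, and the combination of duality with a boundary layer estimate, come from periodic homogenization [11, 13]. Lipschitz boundaries are handled by the translation argument of Savaré [10].

Section 2 formulates the problem. Section 3 treats local affine fits, and Section 4 reduces the coordinate error to one linear functional. Section 5 contains all the probabilistic estimates, and Section 6 deals with the boundary. The main theorems are in Section 7, and Section 8 lists open questions.

## 2. Manifold Model and the LTSA Algorithm

Let $d\ge2$, and let $\Omega\subset\mathbb R^d$ be a bounded connected open set with Lipschitz boundary. Let $f$ be a $C^3$ map from a neighborhood of $\bar\Omega$ into $\mathbb R^m$. We assume that $f$ is one-to-one on $\bar\Omega$ and that its Jacobi matrix satisfies $J^TJ=I_d$. Some such condition is needed for the manifold to determine the parameters. The data are
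$$x_i=f(\tau_i)+\epsilon_i,\qquad|\epsilon_i|\le\sigma,\qquad i=1,\dots,N,$$
where the $\tau_i$ are independent and uniform on $\Omega$. The noise is otherwise arbitrary and may depend on the sample.

Let $I_i$ index the $k$ nearest neighbors of $x_i$, including $x_i$. Let $\Theta_i\in\mathbb R^{d\times k}$ hold their first $d$ centered principal components. Let $W_i$ be the orthogonal projector onto the complement of the constants and the rows of $\Theta_i$. The alignment matrix $B$ is defined by
$$u^TBu=\sum_i|W_iu_{I_i}|^2 .$$
Let $\widehat{\mathcal A}$ be its invariant subspace for the $d+1$ smallest eigenvalues. LTSA returns $T=[\hat\tau_1,\dots,\hat\tau_N]$, whose rows form an orthonormal basis of the complement of the constants in $\widehat{\mathcal A}$. The alignment errors are $E_i=T_{I_i}W_i$.

Let $\mathcal A\subset\mathbb R^N$ consist of the affine functions evaluated at the $\tau_i$. We define $\operatorname{err}$ to be the sine of the largest principal angle between $\mathcal A$ and $\widehat{\mathcal A}$. For the regular samples defined below, the covariance of the $\tau_i$ is uniformly positive definite, and hence
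$$\operatorname{err}\asymp\min_{c_0,L}\Big(\frac1N\sum_i|\tau_i-c_0-L\hat\tau_i|^2\Big)^{1/2}.\tag{2.1}$$

With $v_d$ the volume of the unit ball, put
$$h=\Big(\frac{k|\Omega|}{v_dN}\Big)^{1/d},\qquad\kappa=h+\frac{\sigma}{h^2},\qquad\delta=\begin{cases}h,&d\ge3,\\h+N^{-1/2}\log N,&d=2.\end{cases}$$
We assume throughout that, for a sufficiently large $K=K(\Omega,f)$,
$$K\log N\le k\le N/K,\qquad\sigma\le h^2/K.\tag{2.2}$$
The constants $c,C>0$ depend only on $\Omega$ and $f$.

**Regular configurations.** After rescaling, we may assume that $\bar\Omega\subset(\frac14,\frac34)^d$ and that $1/|\Omega|$ is an integer. We regard $\Omega$ as a subset of $\mathbb T=\mathbb R^d/\mathbb Z^d$ and put $n=N/|\Omega|$, so that $k=v_dnh^d$.

Fix a small $\gamma=\gamma(d,\Omega)$, and divide $\mathbb T$ into dyadic *cells* of side $s\in[\gamma h,2\gamma h]$. A finite set $\mathcal P=\{\tau_j\}\subset\mathbb T$ is *regular* if every cell contains between $(1-\gamma)ns^d$ and $(1+\gamma)ns^d$ of its points. In Sections 3 and 4 the sample is $\mathcal P\cap\Omega$ for an arbitrary regular $\mathcal P$.

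Let $U$ be $\Omega$ or $\mathbb T$, and use only the points in $U$. For $y\in\bar U$, the set $U\cap B(y,h/8)$ contains a ball of radius $c(\Omega)h$. If $P$ is a polynomial of degree at most three and $\gamma$ is small, then $|P|$ is at least half its maximum over that ball on some whole cell in the ball. So for each fixed $r$,
$$\sup_{B(y,rh)}P^2\le\frac Ck\sum_{\tau_j\in B(y,h/8)}P(\tau_j)^2.\tag{2.3}$$

All our least squares affine fits use point sets lying between $\mathcal P\cap U\cap B(y,h/8)$ and $B(y,Ch)$. By (2.3), their normalized moment matrices have bounded inverses. This gives the following stability property.

**(S)** The fit of values bounded by $b$ is $O(b)$ on $B(y,rh)$. It changes by $O(\mu b)$ if $O(\mu k)$ points are added or removed and the other values change by $O(\mu b)$.

**Neighborhood systems.** A system $(I_i)$ on $U$ is *admissible* if each $I_i$ has $k$ points, contains all points of $U\cap B(\tau_i,h/2)$, and lies in $B(\tau_i,Ch)$. The $k$ nearest neighbors in $\mathbb T$ are admissible, with radius at most $2h$. The LTSA neighborhoods are admissible on $\Omega$, because $|x_j-x_i|\ge c|\tau_j-\tau_i|-2\sigma$ for all $i,j$, and
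$$|x_j-x_i|=|\tau_j-\tau_i|+O(h^2)\quad\text{when }|\tau_j-\tau_i|\le Ch.\tag{2.4}$$

**Notation.** An *array* is a family $X=(X_{ij})_{j\in I_i}$. For functions on the points and for arrays, we use
$$\langle u,v\rangle=\frac1n\sum_ju_jv_j,\qquad\langle X,Y\rangle=\frac1{nk}\sum_{i,j}X_{ij}Y_{ij},\qquad|X_i|^2=\frac1k\sum_jX_{ij}^2 .$$
The norms of these inner products are written $\|\cdot\|$, and $\|\cdot\|_2$ is the Lebesgue $L^2$ norm. The product $\psi X$ has entries $\psi(\tau_i)X_{ij}$. For an array or function $X$ on the points, and a function $g$ on $\mathbb T$, put
$$[X](y)=\Big(\frac1k\sum_{\tau_i\in B(y,rh)}|X_i|^2\Big)^{1/2},\qquad g^\sharp(y)=\sup_{B(y,rh)}|g| .$$
Here $r$ is a constant which, like $C$, may be larger on the right side of an inequality. Regularity gives $\|[X]\|+\|[X]\|_2\le C\|X\|$ and $n^{-1}\sum_i|g(\tau_i)|\le C\int g^\sharp$.

## 3. Local Affine Fits and Their Global Alignment

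Fix an admissible system on $U$, and put $z_{ij}=(\tau_j-\tau_i)/h$. Let $R_i$ be the orthogonal projector in $\mathbb R^{I_i}$ onto the complement of the affine functions of $z_{ij}$. The operator
$$(Du)_i=h^{-2}R_iu_{I_i}$$
is a discrete Hessian. We write $\ell^{(i)}$ for the affine fit of $u$ on $I_i$.

For $y\in\bar U$, let $\ell_y$ be the affine fit of $u$ on $B(y,h/4)$. For other $y$, use the fit at a nearest point of $\bar U$. Let $\eta^0$ be a smooth even probability density supported in $B(0,\frac12)$. Put $\eta=\eta^0*\eta^0$ and $\eta_h=h^{-d}\eta(\cdot/h)$, and define
$$\tilde u(y)=\int\eta_h(y-y')\,\ell_{y'}(y)\,dy',\qquad u'=u-\eta_h*\tilde u .$$
The map $u\mapsto\tilde u$ reproduces affine functions, and $|\tilde u|+h|\nabla\tilde u|\le C[u]$.

**Lemma 3.1.** *Let $y\in\bar U$, let $y',\tau_i,\tau_j\in B(y,rh)$, and let $l\in\{0,1,2\}$. Then*
$$[u-\ell_y](y)+|(\ell^{(i)}-\ell_y)(y')|+h^l|\nabla^l(\tilde u-\ell_y)(y')|\le Ch^2[Du](y),\tag{3.1}$$
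$$|u_j-\ell_y(\tau_j)|\le Ch^2[Du](y)+Ch^4|(D^*Du)_j| .\tag{3.2}$$
*In particular, $|\nabla^2\tilde u|+h^{-2}[u']\le C[Du]$. If $U=\Omega$, then also*
$$\min_{\ell\in\mathcal A}\|u-\ell\|\le C\|Du\|,\qquad\|\tilde u\|_{H^2(\Omega)}\le C(\|Du\|+\|u\|).\tag{3.3}$$

*Proof.* The ball $B(y,h/4)$ contains at least $ck$ points, and the neighborhood of each of them contains all the others. Averaging over these neighborhoods gives
$$\frac1k\sum_{\tau_j\in B(y,h/4)}|u_j-\ell_y(\tau_j)|^2\le Ch^4[Du](y)^2 .$$
By (2.3), fits whose centers are within $h/8$ of each other therefore differ by $O(h^2[Du](y))$ on $B(y,rh)$. Since $U$ is Lipschitz, two points of $\bar U$ at distance $O(h)$ are joined by boundedly many such steps in $\bar U$. Thus $\ell_{y'}-\ell_y=O(h^2[Du](y))$ on $B(y,rh)$.

Covering $B(y,rh)$ by small balls now bounds the first term of (3.1), and (2.3) then bounds the second. Differentiating the definition of $\tilde u$ bounds the third.

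For (3.2), note that
$$h^4(D^*Du)_j=\frac1k\sum_{i:\,j\in I_i}\big(u_j-\ell^{(i)}(\tau_j)\big),$$
and that the sum has between $ck$ and $Ck$ terms.

Finally, for affine $\ell$, (3.1) gives
$$\|u-\ell\|\le C\|[u-\ell]\|_{L^2(\Omega)}\le Ch^2\|Du\|+C\|\tilde u-\ell\|_{H^1(\Omega)} .$$
Both parts of (3.3) now follow from the Poincaré inequality in $H^2(\Omega)$. ∎

To pass from symmetric matrix fields $\Phi$ to arrays, define
$$(S\Phi)_i=R_i\Big(\int_0^1(1-t)\,z_{ij}^T(\eta_h*\Phi)(\tau_i+thz_{ij})\,z_{ij}\,dt\Big)_{j\in I_i}.$$
Its entries are bounded by $C(\eta_h*\Phi)^\sharp(\tau_i)$, and $\|S\Phi\|\le C\|\Phi\|_2$. Taylor's formula gives
$$S\nabla^2V=D(\eta_h*V),\qquad Du=S\nabla^2\tilde u+Du' .\tag{3.4}$$
Directly from the definitions,
$$\begin{aligned}|(S(\psi\Phi)-\psi S\Phi)_i|&\le Ch\,\big((\nabla\psi)^\sharp\,\Phi^\sharp\big)(\tau_i),\\|(D(\psi v)-\psi Dv)_i|&\le Ch^{-1}\big((\nabla\psi)^\sharp\,[v]\big)(\tau_i).\end{aligned}\tag{3.5}$$

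We will use finitely many *model arrays* $X_i=R_i(p_i(z_{ij}))_{j\in I_i}$. Below, $\operatorname{Cov}_i$ is the empirical covariance over $I_i$.

- The *even* model arrays are $X^\alpha=S\Sigma_\alpha$, where $(\Sigma_\alpha)$ is an orthonormal basis of the symmetric matrices. Here $p_i(z)=\frac12z^T\Sigma_\alpha z$.
- The *odd* model arrays have $p_i(z)=z_az_bz_c$ or $p_i(z)=m_iz_az_b$, where $m_i$ is a fixed entry of $\operatorname{Cov}_i(z\otimes z,z)\operatorname{Cov}_i(z)^{-1}$.

All of them have bounded entries. Reflecting the points through the origin preserves $D$ and the even arrays, and changes the sign of the odd arrays.

## 4. Tangent Coordinates and the Alignment Matrix

In this section the neighborhoods are those of LTSA. Put $(\widehat Du)_i=h^{-2}W_iu_{I_i}$, so that $B=kh^4\widehat D^*\widehat D$. Let $t_j=\tau_j+J(\tau_j)^T\epsilon_j$, and let $t^a\in\mathbb R^N$ be the vector of its $a$-th components.

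**Lemma 4.1.** *For every $u$,*
$$\|\widehat Du-Du\|\le C\kappa(\|Du\|+\|u\|).\tag{4.1}$$
*Moreover,*
$$\|\widehat Dt^a+h\rho^a\|\le Ch\kappa,\tag{4.2}$$
*where $\rho^a$ is a finite sum of arrays $\Gamma X$, with $X$ an odd model array and $\Gamma\in C^1(\mathbb T)$ depending only on $f$ and $\Omega$.*

*Proof.* Fix $i$. Write $J=J(\tau_i)$ and $z=z_{ij}$, and let $A$ be the second derivative of $f$ at $\tau_i$. Split $x_j-f(\tau_i)=J\xi_j+\nu_j$ with $J^T\nu_j=0$.

The second derivatives of an isometry are normal to the manifold. Hence
$$J^T\nabla^2f(\tau_i+y)=(J-J(\tau_i+y))^T\nabla^2f(\tau_i+y)=-A(y,\cdot)^TA+O(|y|^2).$$
Taylor's formula now gives
$$\xi_j=t_j-\tau_i-\tfrac16h^3A(z,\cdot)^TA(z,z)+O(h^3\kappa),\qquad\nu_j=\tfrac12h^2A(z,z)+O(h^2\kappa).$$

The blocks of the local covariance satisfy $C_{\xi\xi}\asymp h^2I$, $C_{\nu\xi}=O(h^3)$ and $C_{\nu\nu}=O(h^4)$. The leading eigenspace is therefore the range of $J+G$, where $J^TG=0$ and $G=O(h)$. Its invariance means that $C_{\nu\xi}+C_{\nu\nu}G=G(C_{\xi\xi}+C_{\xi\nu}G)$. It follows that
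$$G=\tfrac12h\Lambda_i+O(h\kappa),\qquad\Lambda_i=\operatorname{Cov}_i(A(z,z),z)\operatorname{Cov}_i(z)^{-1}.$$

The null space of $W_i$ is spanned by the constants and the components of
$$\xi_j+G^T\nu_j=t_j-\tau_i+h^3\pi_i(z_{ij})+O(h^3\kappa),$$
where
$$\pi_i(z)=-\tfrac16A(z,\cdot)^TA(z,z)+\tfrac14\Lambda_i^TA(z,z).\tag{4.3}$$
After division by $h$, these coordinates equal $z_{ij}+O(h\kappa)$. So $W_i-R_i=O(h\kappa)$ in operator norm, and (4.2) holds with $\rho^a_i=R_i\pi_i^a$. The coefficients $\Gamma$ are constant multiples of inner products of second derivatives of $f$, cut off outside $\bar\Omega$.

Writing $u=(u-\ell^{(i)})+\ell^{(i)}$ on $I_i$, we also get
$$|(\widehat Du-Du)_i|\le Ch\kappa|(Du)_i|+C\kappa|\nabla\ell^{(i)}| .$$
With (3.1) and (3.3), this proves (4.1). ∎

By (3.3), $\ker D=\mathcal A$. So for $g\perp\mathcal A$ with $\|g\|=1$ there is a unique $v_g\perp\mathcal A$ with
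$$D^*Dv_g=g,\qquad\text{and}\qquad\|v_g\|+\|Dv_g\|\le C.\tag{4.4}$$

**Proposition 4.2.** *The eigenvalues $\lambda_1\le\lambda_2\le\cdots$ of $\widehat D^*\widehat D$ satisfy $\lambda_{d+1}\le Ch^2$ and $\lambda_{d+2}\ge c$. Furthermore, $\operatorname{err}\le Ch$ and*
$$\operatorname{err}\le Ch\kappa+Ch\max_a\sup_g|\langle\rho^a,Dv_g\rangle| .\tag{4.5}$$

*Proof.* On $\mathcal A^\perp$ we have $\|\widehat Du\|\ge c\|u\|$, by (3.3) and (4.1). On the span of the constants and the $t^a$ we have $\|\widehat Du\|\le Ch\|u\|$, by (4.2). This gives the eigenvalue bounds.

Let $\mathsf P$ be the orthogonal projector onto $\widehat{\mathcal A}$, and put $w=t^a-\mathsf Pt^a$. Then $c\|w\|\le\|\widehat Dw\|\le\|\widehat Dt^a\|\le Ch$, and (4.1) gives $\|Dw\|\le Ch$. By (2.1),
$$\operatorname{err}\le C\big(\max_a\|w\|+\sigma\big)\le Ch .$$

Suppose $w\ne0$. Let $g$ be the normalized component of $w$ orthogonal to $\mathcal A$, and let $v=v_g$. Since $w\perp\widehat{\mathcal A}$ and $\operatorname{err}$ is small, $\|w\|\le2\langle w,g\rangle$. By (4.1) and (4.2),
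$$\begin{aligned}\langle w,g\rangle=\langle Dw,Dv\rangle&=\langle\widehat Dt^a,\widehat Dv\rangle-\langle\widehat D\mathsf Pt^a,\widehat D\mathsf Pv\rangle+O(h\kappa)\\&=-h\langle\rho^a,Dv\rangle+O(h\kappa).\end{aligned}$$
This proves (4.5). ∎

It remains to show that $\langle\rho^a,Dv_g\rangle$ is small, although both factors have norm of order one.

## 5. Constructing Correctors

In this section $U=\mathbb T$. The neighborhoods are the $k$ nearest neighbors in $\mathbb T$, with ties broken by a fixed order.

Let $\omega_1,\dots,\omega_n$ be independent and uniform on $\mathbb T$. Let $\mathcal G$ be the event that *every translate* of a cell contains between $(1-\gamma)ns^d$ and $(1+\gamma)ns^d$ of them. Up to null sets, $\mathcal G$ is invariant under translations and reflection. Approximating cubes on a grid of mesh $c\gamma s$ and applying Chernoff's bound gives
$$\mathbb P(\mathcal G^c)\le Ch^{-d}e^{-ck}\le n^{-5}.$$

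We define a configuration $\mathcal P$ that is always regular and equals $\{\omega_j\}$ on $\mathcal G$. In an overfull cell, keep the largest allowed number of points, choosing those of smallest index. In an underfull cell, add just enough points from a fixed list.

Replacing $\omega_j$ by an independent copy $\omega_j^\dagger$ produces a configuration $\mathcal P^\dagger$. The symmetric difference $\Delta$ of $\mathcal P$ and $\mathcal P^\dagger$ has at most four points. They lie in the cell of $\omega_j^\dagger$ or, if $\omega_j$ was kept, in the cell of $\omega_j$.

We use the following inequality of Boucheron, Bousquet, Lugosi and Massart [4, Theorem 2]. Let $F$ be a function of independent variables, and let $F_j^\dagger$ be its value after the $j$-th variable is resampled. For $p\ge2$,
$$\|(F-\mathbb EF)_+\|_{L^p}\le C\sqrt p\,\Big\|\Big(\sum_j\mathbb E^\dagger(F-F_j^\dagger)_+^2\Big)^{1/2}\Big\|_{L^p},$$
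where $C$ is absolute and $\mathbb E^\dagger$ averages over the new variables.

Suppose that $(F-F^\dagger)_+\le\max_\Delta g$ for a function $g\ge0$ depending only on $\mathcal P$. The kept points belong to a regular configuration and $\omega_j^\dagger$ is uniform, so the inequality gives
$$\|(F-\mathbb EF)_+\|_{L^p}\le C\sqrt{pn}\,\big\|\,\|g^\sharp\|_2\,\big\|_{L^p}.\tag{5.1}$$
We take $p=6\log n$ from now on.

**Correctors and fluxes.** For a model array $X$, let the *corrector* $\phi$ minimize $\|X-D\phi\|$, and put $q=X-D\phi$. By Lemma 3.1, $\phi$ is unique up to a constant. We have $D^*q=0$ and $\|q\|+\|D\phi\|\le C$.

Let $Q=S^*q$, a smooth symmetric matrix field, and let $\bar Q=\int_{\mathbb T}Q$. We sum over repeated indices. By (3.4), $\partial_a\partial_bQ_{ab}=0$. With $\mathcal L^{-1}$ the inverse Laplacian on functions of mean zero, put
$$Q'_{ab}=Q_{ab}-\bar Q_{ab}-\mathcal L^{-1}(\partial_b\partial_cQ_{ac}-\partial_a\partial_cQ_{bc}),\qquad\Xi_{abc}=\mathcal L^{-1}(\partial_cQ'_{ab}-\partial_bQ'_{ac}).$$
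Then $\partial_bQ'_{ab}=0$, and hence $\partial_c\Xi_{abc}=Q'_{ab}$. The symmetric part of $Q'$ is $Q-\bar Q$, and $\Xi$ is antisymmetric in $b,c$. Integration by parts gives
$$\int\psi\,(Q-\bar Q):\nabla^2V=-\int\partial_c\psi\;\Xi_{abc}\,\partial_a\partial_bV .\tag{5.2}$$

Put $M=1+\sup[D\phi]$. Changing the radius in $[\cdot]$ changes $M$ by at most a constant factor.

**Lemma 5.1.** *Let $\Phi,\Psi$ be deterministic distributions on $\mathbb T$ with values in the symmetric matrices. Put*
$$F=\int\Phi:Q+\int\Psi:(\eta_h*\nabla^2\tilde\phi),\qquad N_*=\|\eta_h^0*\Phi\|_2+\|\eta_h^0*\Psi\|_2 .$$
*Then $|F|\le CN_*$. If $\int\Phi=0$ or $X$ is odd, then*
$$\|F\|_{L^p}\le C\sqrt{p/n}\;\|M\|_{L^p}N_* .\tag{5.3}$$

*Proof.* The function $b=(\eta_h*\Phi)^\sharp+(\eta_h*\Psi)^\sharp$ satisfies $\|b\|_2\le CN_*$. This gives $|F|\le CN_*$.

For real $\theta$, consider
$$\mathcal J_\theta(u)=\|\theta X+S\Phi-Du\|^2+2\int(\eta_h*\Psi):\nabla^2\tilde u .$$
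Let $v$ minimize $\mathcal J_0$, so that $\|Dv\|\le CN_*$. Since $D^*q=0$, the function $u=\theta\phi+v$ minimizes $\mathcal J_\theta$, and
$$\min\mathcal J_\theta=\theta^2\|q\|^2+2\theta F+\min\mathcal J_0 .\tag{5.4}$$
Daggers will denote objects built from $\mathcal P^\dagger$. We claim that
$$|\min\mathcal J_\theta-\min\mathcal J_\theta^\dagger|\le C\mathsf m^2/n,\qquad\mathsf m=\max_\Delta\big(|\theta|+b+[Du]\big).\tag{5.5}$$

*Step 1: one direction of (5.5).* If $\varphi$ is the indicator of the point $\tau_j$, then $\nabla^2\tilde\varphi$ is $O(k^{-1}h^{-2})$ and is supported in $B(\tau_j,Ch)$. The Euler–Lagrange equation therefore gives $h^2|(D^*Du)_j|\le C(|\theta|+b(\tau_j))$.

Extend $u$ to $\mathcal P^\dagger\setminus\mathcal P$ by $\tilde u$. By (3.1) and (3.2), $|u-\ell_y|\le Ch^2\mathsf m$ at all points within $O(h)$ of any $y\in\Delta$. The functionals $\mathcal J_\theta(u)$ and $\mathcal J^\dagger_\theta(u)$ differ in three ways.

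- At most four neighborhoods are created or destroyed. Each contributes $O(\mathsf m^2/n)$.
- Another $O(k)$ neighborhoods change, each in at most eight points. For these, $m_i$ changes by $O(1/k)$. By (S), each contribution changes by $O(\mathsf m^2/(nk))$.
- By (S), $\nabla^2\tilde u$ changes by $O(\mathsf m/k)$, on a set of volume $O(k/n)$.

Hence $\min\mathcal J^\dagger_\theta\le\mathcal J^\dagger_\theta(u)\le\min\mathcal J_\theta+C\mathsf m^2/n$.

*Step 2: the other direction.* Let $u+\varphi$ minimize $\mathcal J^\dagger_\theta$. Extend $\varphi$ to $\mathcal P$ by its smoothing in $\mathcal P^\dagger$. Since the derivative $d\mathcal J_\theta(u)$ vanishes,
$$2\|D^\dagger\varphi\|^2=d\mathcal J_\theta(u)\varphi-d\mathcal J^\dagger_\theta(u)\varphi .$$
The terms on the right cancel except within $O(h)$ of $\Delta$. By Lemma 3.1, what remains is at most
$$Ch^d\,\mathsf m\max_\Delta[D^\dagger\varphi]\le Ch^{d/2}\,\mathsf m\,\|D^\dagger\varphi\| .$$
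Thus $[D^\dagger\varphi]\le Ch^{-d/2}\|D^\dagger\varphi\|\le C\mathsf m$. Also $[D^\dagger u]\le C\mathsf m$ on $\Delta$, by the pointwise bound in Step 1. So the quantity corresponding to $\mathsf m$ for $\mathcal P^\dagger$ is at most $C\mathsf m$. Step 1 with the two configurations exchanged completes the proof of (5.5).

*Step 3: fluctuations.* Let $\mathsf m_0=\max_\Delta(b+[Dv])$. Applying (5.4) and (5.5) with $\pm\theta$ gives
$$|F-F^\dagger|\le\frac{C(\theta M+\mathsf m_0)^2}{n\theta}\qquad\text{for every }\theta>0 .$$
Optimizing in $\theta$ gives $|F-F^\dagger|\le CM\mathsf m_0/n$. Since $\|b+[Dv]\|_2\le CN_*$, inequality (5.1) applied to $\pm F$ proves (5.3) for $F-\mathbb EF$.

*Step 4: the mean.* Given $\mathcal G$, there are almost surely no ties, and the laws of $Q$ and $\nabla^2\tilde\phi$ are translation invariant. Their conditional means are therefore constant. The second mean is zero because $\tilde\phi$ is periodic. The first is $\mathbb E[\bar Q\mid\mathcal G]$.

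If $X$ is odd, reflection changes the sign of $\bar Q:\Sigma_\alpha=\langle q,X^\alpha\rangle$, so this mean is zero too. Under either hypothesis, then, $\mathbb E[F\mid\mathcal G]=0$. Hence $|\mathbb EF|\le CN_*n^{-5}$. ∎

**Proposition 5.2.** *With probability at least $1-Cn^{-5}$, every model array satisfies*
$$M\le C,\qquad|\nabla\tilde\phi|+|\Xi|\le C\delta,\qquad|\phi_j-\ell_y(\tau_j)|\le Ch^2\ \text{ for }\tau_j\in B(y,rh),$$
*where $\ell_y$ is the fit of $\phi$. In addition, every odd model array satisfies $|\bar Q|\le Ch$.*

*Proof.* Let $M_0=\sup|\eta_h*\nabla^2\tilde\phi|$. We first show that $M\le C(1+M_0)$. For large $L$, put
$$M_L^2=\sup_y\frac1{kL^d}\sum_{\tau_i\in B(y,Lh)}|q_i|^2 .$$
Let $\zeta$ be a cutoff equal to one on $B(y,Lh)$ and supported in $B(y,2Lh)$, with $|\nabla\zeta|\le C/(Lh)$. By (3.4) and (3.5),
$$D(\zeta\phi')=\zeta\,(X-S\nabla^2\tilde\phi-q)+O(L^{-1}[D\phi]),$$
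and the error vanishes outside $B(y,3Lh)$. The left side is orthogonal to $q$. Since $B(y,4Lh)$ is covered by boundedly many balls of radius $Lh$, the Cauchy–Schwarz inequality gives
$$M_L^2\le CM_L(1+M_0+M_L/L),$$
with $C$ independent of $L$. Fixing $L$ large proves $M\le C(1+M_0)$.

Each component of $\eta_h*\nabla^2\tilde\phi$, $\eta_h*\nabla\tilde\phi$ or $\Xi$ at a given point is a functional as in Lemma 5.1, with $\int\Phi=0$. The bound $|F|\le CN_*$, applied to their derivatives, shows that these fields are $Cn$-Lipschitz. Their suprema can thus be taken over a grid of $n^{2d}$ points, with error $O(1/n)$. Taking this maximum costs a factor $n^{2d/p}\le C$ in $L^p$.

For the first field, $\Psi$ is a point mass and $N_*\le Ch^{-d/2}$. Therefore
$$\|M\|_{L^p}\le C+C\sqrt{p/k}\,\|M\|_{L^p}.$$
The variable $M$ is bounded for each $n$, and $p/k$ is small by (2.2). It follows that $\|M\|_{L^p}\le C$.

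For the other two fields, the Fourier coefficients of $\Phi$ or $\Psi$ are $O(1/|\xi|)$. Hence
$$N_*^2\le C\sum_{\xi\in\mathbb Z^d\setminus0}\frac{|\widehat{\eta^0}(h\xi)|^2}{|\xi|^2}\le C\begin{cases}h^{2-d},&d\ge3,\\\log(1/h),&d=2.\end{cases}$$
In both cases $\sqrt{p/n}\,N_*\le C\delta$. Also $|\nabla\tilde\phi-\eta_h*\nabla\tilde\phi|\le ChM$. For odd $X$, a constant $\Phi$ gives $\|\bar Q\|_{L^p}\le C\sqrt{p/n}\le Ch$.

Markov's inequality turns these moment bounds into the stated ones. The pointwise bound on $\phi$ follows from (3.2), since $D^*D\phi=D^*X=O(h^{-2})$. ∎

The even correctors define a linear map $\mathbf a$ on symmetric matrices by $\mathbf a\Sigma_\alpha=\bar Q^\alpha$. It is symmetric, because $\mathbf a\Sigma_\alpha:\Sigma_{\alpha'}=\langle q^\alpha,q^{\alpha'}\rangle$. Moreover,
$$c|\Sigma|^2\le\mathbf a\Sigma:\Sigma\le C|\Sigma|^2 .\tag{5.6}$$
The upper bound is clear. For the lower bound, let $\phi,q$ correspond to $S\Sigma$, and lift $w=\frac12\tau^T\Sigma\tau-\phi$ to $\mathbb R^d$. Then $Dw=q$. A lattice translation changes $w$ by an affine function, so $\tilde w-\frac12y^T\Sigma y$ is periodic. Lemma 3.1 gives $|\Sigma|=|\int_{\mathbb T}\nabla^2\tilde w|\le C\|q\|$.

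**Changes of neighbors.** LTSA chooses neighbors by noisy distances in $\mathbb R^m$, so its neighborhoods differ from those in $\mathbb T$. Let $r_{i,l}$ be the distance from $\tau_i$ to its $l$-th nearest point of $\mathcal P$. Let $k\mu_i$ be the largest $l\in\{1,\dots,k\}$ with
$$r_{i,k+l}-r_{i,k+1-l}\le C_1h^2,$$
and let $\mu_i=0$ if there is no such $l$.

If $l$ neighbors are replaced, then a point of rank at least $k+l$ has overtaken a point of rank at most $k+1-l$. By (2.4), we can therefore fix $C_1$ so that LTSA replaces at most $k\mu_i$ neighbors of $\tau_i$ whenever $B(\tau_i,2h)\subset\Omega$. This holds for every choice of the noise.

Put $\beta=\delta h^{-1/2}$.

**Lemma 5.3.** *With probability at least $1-Cn^{-5}$, we have $\|\mu^{1/2}\psi\|\le C\beta$ for all $\psi\in C^1(\mathbb T)$ that satisfy*
$$\|\psi\|_2\le C,\qquad\|\psi(\cdot+z)-\psi\|_2\le C|z|^{1/2}\ \text{ for all }z,\qquad\|(\nabla\psi)^\sharp\|_2\le Ch^{-1/2}.\tag{5.7}$$

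*Proof.* Let $\square$ be a dyadic cube of side $th\ge s$, and put $Z=\sum_{\tau_i\in\square}\mu_i$.

On $\mathcal G$ we have $r_{i,k}\le2h$, and $k\mu_i$ is at most the number of points whose distance from $\tau_i$ lies in $(r_{i,k},r_{i,k}+C_1h^2]$. Given $\omega_i$ and its $k$ nearest neighbors, the remaining points are uniform outside the ball that these determine. So when $r_{i,k}\le2h$, this number has conditional mean $O(nh^{d+1})=O(kh)$. Hence $\mathbb EZ\le Chn|\square|$.

Resampling one variable changes only those $\mu_i$ with $\tau_i$ within $Ch$ of $\Delta$. For a retained point, ranks move by at most four, so $\mu_i$ changes by at most $4/k$. Let $Z(y)$ be the part of $Z$ coming from $B(y,Ch)$. Then $(Z-Z^\dagger)_+^2\le C\max_{y\in\Delta}\min(1,Z(y))$, and (5.1) gives
$$\|Z\|_{L^p}\le\mathbb EZ+C\sqrt p\,\min\big(n|\square|,\;k\|Z\|_{L^p}\big)^{1/2}.$$
Solve this inequality, apply Markov's inequality, and take a union over the $O(n)$ cubes. With the stated probability, every cube satisfies
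$$\frac Z{n|\square|}\le C(h+\vartheta_t),\qquad\vartheta_t=\min\big(\sqrt{p/k}\;t^{-d/2},\;pt^{-d}\big).$$

Let $\psi_t$ be the average of $\psi$ over the dyadic cubes of side $th$. By (5.7), $\|\psi_t-\psi_{2t}\|_2\le C(th)^{1/2}$. At the finest scale, $|\psi-\psi_t|\le Ch(\nabla\psi)^\sharp$. Summing over the scales gives
$$\|\mu^{1/2}\psi\|\le Ch^{1/2}+C\sum_t\big(th(h+\vartheta_t)\big)^{1/2}\le Ch^{1/2}\Big(1+\sum_t(t\vartheta_t)^{1/2}\Big).$$
For $d\ge3$ the last sum is bounded. For $d=2$, a weighted geometric mean gives $\vartheta_t\le(p^2/k)^{1/3}t^{-4/3}$. The sum is then at most $C(p^2/k)^{1/6}\le C\delta/h$. ∎

## 6. Boundary Effects

We now fix a regular $\mathcal P$ that satisfies the conclusions of Proposition 5.2 and Lemma 5.3, and take $\mathcal P\cap\Omega$ as the sample. Everything in this section is deterministic.

The symbols $D$, $S$ and $X$ again refer to the LTSA neighborhoods. Their counterparts on $\mathbb T$, and the array $q$ of Section 5, carry a superscript $\circ$. The objects $\phi,\tilde\phi,\phi',Q,\Xi$ remain those of Section 5. We put
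$$q=X-D\phi,\qquad\Omega_t=\{y\in\Omega:\operatorname{dist}(y,\partial\Omega)>t\}.$$
By (S) and the pointwise bound on $\phi$, the entries of $q$ and $q^\circ$ are bounded. For the same reasons, after extending both arrays by zero,
$$\frac1k\sum_j|q_{ij}-q_{ij}^\circ|\le C\mu_i\qquad(\tau_i\in\Omega_{10h}).\tag{6.1}$$

**Lemma 6.1.** *Let $X$ be a model array and let $\psi\in C^1(\mathbb T)$.*

*(a) There is a function $u$ with $\|u\|\le C\delta\sup|\psi|$ and*
$$\|\psi X-\psi q-Du\|\le C\delta\|(\nabla\psi)^\sharp\|_2 .$$

*(b) If $\psi$ is supported in $\Omega_{10h}$, then for every $v$,*
$$\Big|\langle\psi q,Dv\rangle-\int\psi\,\bar Q:\nabla^2\tilde v\Big|\le C\delta\int_\Omega(\nabla\psi)^\sharp[Dv]+C\mathcal R,$$
*where*
$$\mathcal R=\min\Big(\|\mu^{1/2}\psi\|\,\|Dv\|,\ \ \langle\mu|\psi|,[Dv]\rangle+h^2\|\psi\|\,\|D^*Dv\|\Big).$$

*Proof.* (a) Let $\chi=\mathcal L^{-1}\operatorname{div}(\psi\nabla\tilde\phi)$ on $\mathbb T$. The curl of $\psi\nabla\tilde\phi$ is $O(\delta|\nabla\psi|)$. Fourier series therefore give
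$$\|\nabla^2\chi-\psi\nabla^2\tilde\phi\|_2\le C\delta\|\nabla\psi\|_2,\qquad\|\chi\|_2\le C\delta\|\psi\|_2 .$$
Take $u=\eta_h*\chi+\psi\phi'$. By (3.4) and (3.5), $Du$ equals $\psi(S\nabla^2\tilde\phi+D\phi')=\psi D\phi$ up to the stated error.

(b) Write $D^\circ v=S^\circ\nabla^2\tilde v+D^\circ v'$ on the support of $\psi$, and move $\psi$ inside the operators by (3.5). Since $\langle q^\circ,D^\circ(\psi v')\rangle=0$, we obtain
$$\langle\psi q^\circ,D^\circ v\rangle=\int\psi\,Q:\nabla^2\tilde v+O\Big(h\int_\Omega(\nabla\psi)^\sharp[Dv]\Big).$$
By (5.2), replacing $Q$ by $\bar Q$ costs at most $C\delta\int|\nabla\psi|[Dv]$.

Both $q_i$ and $q_i^\circ$ are orthogonal to affine functions. With $\ell_y$ the fit of $v$, it follows that
$$\langle\psi q,Dv\rangle-\langle\psi q^\circ,D^\circ v\rangle=\frac1{nkh^2}\sum_{i,j}\psi(\tau_i)(q_{ij}-q_{ij}^\circ)\big(v_j-\ell_{\tau_i}(\tau_j)\big).$$
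The first bound in $\mathcal R$ follows from (3.1) and $|q_i-q_i^\circ|\le C\mu_i^{1/2}$. The second follows from (3.2) and (6.1). ∎

The next lemma applies the method of [10] to a fourth-order problem with natural boundary conditions.

**Lemma 6.2.** *Suppose that $\|V\|_{H^2(\Omega)}+\|G\|_{L^2(\Omega)}\le C$ and*
$$\int_\Omega\mathbf a\nabla^2V:\nabla^2\varphi=\int_\Omega G\varphi\qquad\text{for all }\varphi\in H^2(\Omega).\tag{6.2}$$
*Fix $r$, and let $\Omega^+$ be the $rh$-neighborhood of $\Omega$. There are $V^+\in H^2(\Omega^+)$ and a smooth symmetric matrix field $\psi$, supported in $\Omega_{rh}$ and satisfying (5.7), such that*
$$\|\nabla^2V-\psi\|_{L^2(\Omega)}+\|\nabla^2V^+-\psi\|_{L^2(\Omega^+)}\le Ch^{1/2}.$$

*Proof.* Choose a finite smooth partition of unity $(\zeta_l)$ on $\bar\Omega$ such that, near the support of $\zeta_l$, $\Omega$ coincides with a rotated Lipschitz epigraph $\Pi_l$. For interior patches, use a half-space. Let $V_l=\zeta_lV\in H^2(\Pi_l)$ and $\Psi_l=1_{\Pi_l}\nabla^2V_l$. We claim that
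$$\|\Psi_l(\cdot+z)-\Psi_l\|_{L^2(\mathbb R^d)}^2\le C|z| .\tag{6.3}$$

Fix a narrow cone around the axis of $\Pi=\Pi_l$. Every vector $z$ is a difference of two vectors of this cone of length $O(|z|)$. So we may assume that $z$ lies in the cone and $|z|\le1$. Then $\Pi+z\subset\Pi$, and the strip $Z=\Pi\setminus(\Pi+z)$ has width $O(|z|)$.

Put $\varphi=V_l(\cdot+z)-V_l$, so that $\|\varphi\|_{H^1(\Pi)}\le C|z|$. Expanding the square gives
$$\int_\Pi\mathbf a\nabla^2\varphi:\nabla^2\varphi+\int_Z\mathbf a\Psi_l:\Psi_l=-2\int_\Pi\mathbf a\Psi_l:\nabla^2\varphi .\tag{6.4}$$
By (5.6), the left side is comparable to the left side of (6.3).

Test (6.2) with $\zeta_l\varphi$. This shows that the integral on the right of (6.4) equals $\int_\Pi Y:\nabla^2\varphi+O(|z|)$, where $Y=\mathbf a(\nabla^2V_l-\zeta_l\nabla^2V)$ is bounded in $H^1(\Pi)$. Changing variables,
$$\int_\Pi Y:\nabla^2\varphi=\int_{\Pi+z}(Y(\cdot-z)-Y):\Psi_l-\int_ZY:\Psi_l .$$
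The first term is $O(|z|)$. By the trace inequality, the second is $O(|z|^{1/2}\|\Psi_l\|_{L^2(Z)})$. Young's inequality in (6.4) now proves (6.3).

Let $z_l$ point along the axis of $\Pi_l$, with length a large multiple of $h$. Put
$$V^+=\sum_lV_l(\cdot+z_l),\qquad\psi=\eta_h*\sum_l\Psi_l(\cdot-z_l).$$
Then $V^+\in H^2(\Omega^+)$, and $\psi$ is supported in $\Omega_{rh}$. All the estimates follow from (6.3). For the last one in (5.7), use $\int\nabla\eta_h=0$ to get
$$(\nabla\psi)^\sharp(y)\le Ch^{-1-d}\sum_l\int_{|z|\le Ch}|\Psi_l(y+z)-\Psi_l(y)|\,dz .\qquad∎$$

We can now show that $v_g$ has little energy near the boundary and at the points whose neighbors were replaced.

**Proposition 6.3.** *Let $v=v_g$ be as in (4.4). For every fixed $r$,*
$$\|[Dv]\|_{L^2(\Omega\setminus\Omega_{rh})}+\|\mu^{1/2}[Dv]\|\le C\beta .$$

*Proof.* Let $K_j=\Omega\cap B(\tau_j,h)$ and $G_0=n^{-1}\sum_jg_j1_{K_j}/|K_j|$, so that $|G_0|\le C[g]$. Let $G$ be $G_0$ minus its $L^2(\Omega)$ projection on the affine functions. Let $V$ be the solution of (6.2) orthogonal to the affine functions. Take $V^+$ and $\psi=\sum_\alpha\psi_\alpha\Sigma_\alpha$ from Lemma 6.2, increasing $r$ if necessary.

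By (3.4) and (3.5), $D(\eta_h*V^+)$ is within $Ch^{1/2}$ of $\sum_\alpha\psi_\alpha X^\alpha$. Let $u_\alpha$ be given by Lemma 6.1(a) for $\psi_\alpha$ and $X^\alpha$. Then $v_1=\eta_h*V^+-\sum_\alpha u_\alpha$ satisfies
$$\Big\|Dv_1-\sum_\alpha\psi_\alpha q^\alpha\Big\|\le C\beta .\tag{6.5}$$

Let $\varphi$ be any function on the sample. Subtract an affine function so that $\tilde\varphi$ is orthogonal to the affine functions in $L^2(\Omega)$. This changes neither $D\varphi$ nor $\langle g,\varphi\rangle$. Apply Lemma 6.1(b) with the first bound in $\mathcal R$, together with Lemmas 5.3 and 6.2. We get
$$\langle Dv_1,D\varphi\rangle=\int\mathbf a\psi:\nabla^2\tilde\varphi+O(\beta\|D\varphi\|)=\int_\Omega G_0\tilde\varphi+O(\beta\|D\varphi\|).$$
By (3.1) and the Poincaré inequality,
$$\Big|\int_\Omega G_0\tilde\varphi-\langle g,\varphi\rangle\Big|\le C\int_\Omega[g]\,\big(h|\nabla\tilde\varphi|+h^2[D\varphi]\big)\le Ch\|D\varphi\| .$$
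Since $\langle g,\varphi\rangle=\langle Dv,D\varphi\rangle$, the choice $\varphi=v_1-v$ shows that (6.5) also holds with $v$ in place of $v_1$.

The arrays $q^\alpha$ are bounded, so
$$[Dv]\le C|\psi|+Ch(\nabla\psi)^\sharp+\Big[Dv-\sum_\alpha\psi_\alpha q^\alpha\Big].$$
The last two terms are $O(\beta)$ in both $\|\cdot\|$ and $\|\cdot\|_2$. The first vanishes outside $\Omega_{rh}$, and Lemma 5.3 bounds its norm with weight $\mu$. Since $\mu\le1$, the proposition follows. ∎

## 7. Error Analysis

We can now state and prove the main result.

**Theorem 7.1.** *Let $\Omega$, $f$ and the sample be as in Section 2. There are $K,C,c>0$, depending only on $\Omega$ and $f$, with the following property. If (2.2) holds, then with probability at least $1-N^{-2}$, simultaneously for all noise with $|\epsilon_i|\le\sigma$, the LTSA coordinates satisfy*
$$\min_{c_0,L}\Big(\frac1N\sum_i|\tau_i-c_0-L\hat\tau_i|^2\Big)^{1/2}\le C\begin{cases}h^2+\sigma/h,&d\ge3,\\h^2+\sigma/h+N^{-1}\log^2N,&d=2.\end{cases}$$
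*The same bound holds for $\operatorname{err}$. Moreover, $\sum_i\|E_i\|_F^2\le Ckh^6$, and the $(d+2)$-nd smallest eigenvalue of $B$ is at least $ckh^4$.*

*Proof.* Draw $n$ uniform points on $\mathbb T$. The number of them in $\Omega$ is binomial with mode $N$, so it equals $N$ with probability at least $1/(n+1)$. Conditionally on this event, the points in $\Omega$ have the law of our sample. Under the same conditioning, $\mathcal G$ and the conclusions of Proposition 5.2 and Lemma 5.3 hold with probability at least $1-Cn^{-4}\ge1-N^{-2}$. We work on this event.

The last two assertions follow from Proposition 4.2. For the others, (2.1) and (4.5) show that it suffices to prove
$$|\langle\Gamma X,Dv\rangle|\le C\beta^2\tag{7.1}$$
for $v=v_g$, an odd model array $X$, and a fixed $\Gamma\in C^1(\mathbb T)$. Indeed, $h\kappa=h^2+\sigma/h$ and $h\beta^2=\delta^2$. We will use that $h\le\delta\le\beta^2$.

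By Lemma 6.1(a) and (4.4),
$$\langle\Gamma X,Dv\rangle=\langle\Gamma q,Dv\rangle+\langle u,g\rangle+O(\delta)=\langle\Gamma q,Dv\rangle+O(\delta).$$

Let $\zeta$ be a cutoff supported in $\Omega_{10h}$ and equal to one on $\Omega_{12h}$, with $|\nabla\zeta|\le C/h$. A boundary layer of width $O(h)$ has volume $O(h)$. So Proposition 6.3 gives
$$|\langle(1-\zeta)\Gamma q,Dv\rangle|\le Ch^{1/2}\beta=C\delta .$$

For the remaining part, apply Lemma 6.1(b) with $\psi=\zeta\Gamma$. The main term is $O(|\bar Q|)=O(h)$, because $X$ is odd. The function $(\nabla\psi)^\sharp$ is $O(1/h)$ in a boundary layer of width $O(h)$ and is bounded elsewhere. By Proposition 6.3,
$$\delta\int_\Omega(\nabla\psi)^\sharp[Dv]\le C\delta(1+h^{-1/2}\beta)\le C\beta^2 .$$
Finally, use the second bound in $\mathcal R$, Lemma 5.3 for the constant function, and Proposition 6.3:
$$\mathcal R\le C\|\mu^{1/2}\|\,\|\mu^{1/2}[Dv]\|+Ch^2\le C\beta^2 .$$
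This proves (7.1). ∎

For $d=2$, the term $N^{-1}\log^2N$ is $O(h^2)$ as soon as $k\ge\log^2N$.

The next theorem shows that the powers of $h$ are exact. Its hypotheses hold, for example, for a rectangular sheet that is flat at one end and rolled up at the other.

**Theorem 7.2.** *Let $\sigma=0$, assume (2.2), and suppose that $f$ is not affine on $\Omega$. On the event of Theorem 7.1,*
$$\sum_i\|E_i\|_F^2\ge ckh^6 .$$
*If in addition $f$ is affine on some ball in $\Omega$, then $\operatorname{err}\ge ch^2$.*

*Proof. The residual.* We first show that, for some $a$,
$$\min_v\|\rho^a-Dv\|\ge c .\tag{7.2}$$
Choose a point of $\Omega$ where $A=\nabla^2f\ne0$. The cubic $P(z)=A(z,\cdot)^TA(z,z)$ satisfies $z\cdot P(z)=|A(z,z)|^2$. Hence there are an index $a$ and a unit vector $z_0$ such that the quadratic form $\partial_{z_0}P^a$ has norm at least $c_d|A|^2$.

We work in a small fixed ball around this point. There, $I_i$ lies between the balls of radii $(1\pm C_d\gamma)h$ about $\tau_i$. The first and third moments of $z_{ij}$ are thus $O(\gamma)$, and $|\Lambda_i|\le C_d\gamma|A|$.

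Consider pairs $i,i'$ with $|(\tau_{i'}-\tau_i)/h-z_0/4|\le C_d\gamma$. Each $i$ has at least $ck$ such partners, and each $i'$ has at most $Ck$. If $\gamma$ is small in terms of $d$, then (4.3) shows that the polynomial
$$\pi_i^a(z)-\pi_{i'}^a\big(z-(\tau_{i'}-\tau_i)/h\big)$$
has a quadratic part of norm at least $c$. The set $I_i\cap I_{i'}$ contains all the points in a ball of radius $h/4$. By (2.3), the polynomial has root mean square distance at least $c$ from the affine functions on this set.

On the same set, the polynomial equals $(\rho^a-Dv)_i-(\rho^a-Dv)_{i'}$ up to an affine function, because the values of $v$ cancel. Thus $|(\rho^a-Dv)_i|+|(\rho^a-Dv)_{i'}|\ge c$. Summing over the pairs proves (7.2).

With $w=t^a-\mathsf Pt^a$ as in Proposition 4.2, we have $\widehat D\mathsf Pt^a=-h\rho^a-Dw+O(h^2)$. By (7.2), $\lambda:=\lambda_{d+1}\ge ch^2$. This proves the first assertion.

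*The coordinates.* Let $u$ be a unit eigenvector for $\lambda$. Write $u=\ell+w$ with $\ell\in\mathcal A$ and $w\perp\mathcal A$, so that $\|w\|\le\operatorname{err}\le Ch$. It suffices to prove that $\lambda\le C\|w\|$.

Where $f$ is affine we have $W_i=R_i$. Hence
$$\langle Dw,D\varphi\rangle=\lambda\langle u,\varphi\rangle\tag{7.3}$$
for all $\varphi$ supported in a fixed compact subset of the flat ball.

Let $\zeta$ be a fixed smooth cutoff supported there and equal to one on a smaller ball. Put $\chi=\zeta+h$ and $\mathcal E=\|\chi^2Dw\|$. The weight $\chi$ varies by at most a constant factor over distances $O(h)$. Testing (7.3) with $\ell$ times a fixed nonnegative bump inside the smaller ball gives $\lambda\le C\mathcal E$.

Next we bound $\mathcal E$. Let $\ell^{(i)}$ be the fit of $w$ on $I_i$. Splitting off this fit gives
$$|(D(\zeta^4w)-\zeta^4Dw)_i|\le C\big(h\chi^3|(Dw)_i|+\chi^3|\nabla\ell^{(i)}|+\chi^2[w]\big),$$
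with $\chi$ and $[w]$ evaluated at $\tau_i$. We also have $h^2\|Dw\|+h\|\nabla\tilde w\|_{L^2(\Omega)}\le C\|w\|$. Testing (7.3) with $\zeta^4w$ and using (3.1), we obtain
$$\mathcal E^2\le C\lambda\|w\|+C\|w\|^2+C\mathcal E\big(\|w\|+h\|\chi Dw\|+\|\zeta\nabla\tilde w\|_2\big).$$
The Cauchy–Schwarz inequality gives $h^2\|\chi Dw\|^2\le C\mathcal E\|w\|$. Integration by parts gives $\|\zeta\nabla\tilde w\|_2^2\le C\mathcal E\|w\|+C\|w\|^2$.

Substituting these bounds and $\lambda\le C\mathcal E$, and applying Young's inequality, we find $\mathcal E\le C\|w\|$. Therefore $ch^2\le\lambda\le C\|w\|\le C\operatorname{err}$. ∎

**Remark.** Theorem 7.2 is a lower bound for LTSA. We do not claim that the rate is minimax among all algorithms for $C^3$ manifolds.

## 8. Conclusions and Further Questions

For uniform samples of isometrically embedded domains, the second-order estimate of [17] holds for the recovered coordinates themselves, and this order is exact. The alignment residual is one order smaller. Three questions remain open.

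1. Uniform sampling enters through the translation and reflection invariance in Lemma 5.1. For a nonconstant smooth density, one would need to control how the correctors depend on the density.

2. Our bound is in the mean square sense. A bound at every data point would require finer regularity of $v_g$ near the boundary, and might depend on the corners of $\Omega$.

3. For $d=2$ and $k$ between $\log N$ and $\log^2N$, the upper and lower bounds differ by a factor of at most $\log N$. We do not know which is correct. Curves, the case $d=1$, are not covered.
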